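\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defn}[1]{\textbf{\textit{#1}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\F}{\mathbb F}
\newcommand{\out}{\operatorname{out}}

\title{Near-Optimal Round--Space Tradeoffs for\\
Massively Parallel Triangle Listing in Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Seshadhri count the triangles of a graph with $n$ vertices, $m$ edges
and arboricity $\alpha$ by listing them in $O(1)$ massively parallel rounds and
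$O(m\alpha)$ total space. They ask what can be done once $\alpha$ is
superpolylogarithmic. We settle this for listing, where each triangle must be
reported but need not be stored. For $\alpha^2\le m\le n\alpha$ and space $S$
per machine with $n^\delta\le S\le m$ (any constant $\delta>0$), the least
possible product of rounds and total space is
$m\cdot\min\{\alpha,\sqrt{m/S}\}$, up to polylogarithmic factors. The lower
bound is unconditional. It allows randomization, arbitrary messages, unbounded
local computation and any number of rounds. It also covers weighted triangle
counting by additions and multiplications, though not unrestricted counting.
We obtain equally tight bounds for $4$-cliques, and for larger cliques in
explicit parameter ranges. Finally, we construct graphs of maximum degree
$\Delta$ that force a product of $\tOm(m\Delta^{1/4})$ with near-linear space
per machine and $\tOm(m\Delta^{1/2-2\delta})$ with space $n^\delta$.
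\end{abstract}

\section{Introduction}

We study how much space and how many rounds are needed to find all triangles of
a sparse graph in the Massively Parallel Computation (MPC)
model~\cite{KSV10,GSZ11,BKS13}. Combinatorial algorithms count triangles exactly
by arranging for each triangle to be seen by some machine. We call this task
\emph{listing}. As usual for parallel joins, a machine reports the triangles it
sees and is not charged for storing them. An algorithm that runs for $R$ rounds
on $M$ machines with $S$ words each has total space $MS$, and we call $RMS$ its
\emph{cost}.

Two constant-round approaches are known. Splitting the vertices into color
classes gives cost $\tO(m\sqrt{m/S})$ on every
graph~\cite{SV11,PS14,PSKP14,KBS16}. For graphs of arboricity $\alpha$, Liu and
Seshadhri~\cite{LS24} use the wedge bound of Chiba and Nishizeki~\cite{CN85} to
get cost $O(m\alpha)$ with $S=n^\delta$, improving on the $O(\log\log n)$ rounds
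of Biswas et al.~\cite{BELMR20}. Their total space is near-linear only for
polylogarithmic $\alpha$. Their main open question is whether the sparsity
assumption can be removed, with sublinear or near-linear space per machine.

There was reason to hope that the factor $\alpha$ is avoidable even for listing.
The standard graph with $\Theta(m\alpha)$ triangles is a disjoint union of
cliques of size $\alpha$. If $\alpha^2\le S$, each clique fits on a machine, and
the cost is $O(m)$. The multi-round lower bounds that we know
of~\cite{PS14,KBS16,IL17,PRS18} rest on the fact that $S$ edges span
$O(S^{3/2})$ triangles. They therefore give at most $m\alpha/\sqrt S$, which is
trivial for $\alpha\le\sqrt S$. This includes every $\alpha=n^{o(1)}$.

We show that the better of the two known algorithms is always optimal, up to
polylogarithmic factors. For $\alpha^2\le m\le n\alpha$ and
$n^\delta\le S\le m$, the optimal cost of triangle listing is
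\[
  \tTh\Bigl(m\cdot\min\bigl\{\alpha,\sqrt{m/S}\bigr\}\Bigr)
\]
(Theorems~\ref{thm:triangles} and~\ref{thm:upper}). For example, let
$m=n\alpha$ and allow $\tO(m)$ total space. Then listing takes $\tOm(\alpha)$
rounds if $S\le n/\alpha$, and $\tOm(\sqrt\alpha)$ rounds if $S=\tO(n)$. So in
both the sublinear and the near-linear regime, constant rounds and near-linear
total space are achievable together exactly when $\alpha$ is polylogarithmic.

We extend this in three ways.
\begin{itemize}
\item The lower bound holds for \emph{counting} weighted triangles, if the
weights are only added and multiplied (Theorem~\ref{thm:semiring}).
\item For $k$-cliques, put $\beta=\max\{1,\alpha/\sqrt S\}$. We achieve cost
$\tO(m\min\{\alpha\beta^{k-3},(m/S)^{k/2-1})\})$ in $O(1)$ rounds. This is
optimal up to polylogarithmic factors if $k=4$, if $k$ is even and
$\alpha\le\sqrt S$, or if $m/S\ge\alpha\beta$ (Theorems~\ref{thm:cliques}
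and~\ref{thm:upper}). The last case covers every $k$ when $m=n\alpha$,
$\alpha\le\sqrt n$ and $S\le n$.
\item The hard graphs above have a few vertices of very high degree. We also
construct hard graphs of maximum degree $\Delta$, where $\Delta$ can range from
a constant to a fixed power of $n$. They force cost $\tOm(m\Delta^{1/4})$ for
$S=\tO(n)$ and $\tOm(m\Delta^{1/2-2\delta})$ for $S\le n^\delta$
(Theorem~\ref{thm:degree}). For $S\ge\Delta^2$, our method cannot give an
exponent above $1/2$ (Lemma~\ref{lem:limit}).
\end{itemize}
The question in~\cite{LS24} is stated for counting by arbitrary algorithms. We
do not resolve it in that generality.

\paragraph{Techniques and earlier work.}
A machine can report a triangle of a random subgraph only if it knows that the
three edges are present. This idea is due to Izumi and Le~Gall~\cite{IL17} and
to Pandurangan, Robinson and Scquizzato~\cite{PRS18}, who apply it to dense
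random graphs. We need sparse graphs that have many triangles per edge, while
every small set of edges spans few triangles per edge. For arboricity, we join a
sparse random graph to $\Theta(\alpha)$ hubs. The triangles then form the
pattern of a sparse-by-dense matrix product, whose I/O complexity in the
semiring model was studied by Greiner and Jacob~\cite{GJ10}, following Bender et
al.~\cite{BBFJV10}. Our estimate~\eqref{eq:triangles} is of the kind used there.
For bounded degree, we use a coset complex of the type introduced by Kaufman and
Oppenheim~\cite{KO18}; the subgroups we use also appear in~\cite{DLZ23}. We
bound its small dense pieces by tracking degrees of polynomials.

\section{Preliminaries}

\begin{definition}[Arboricity]
A graph has \defn{arboricity} at most $\alpha$ if it is a union of $\alpha$
forests. We write $\cG(n,m,\alpha)$ for the class of such graphs that have
vertex set $[n]$ and at most $m$ edges.
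\end{definition}

This class is closed under deleting edges. The assumption
$\alpha^2\le m\le n\alpha$ only removes redundant parameters: $m$ edges have
arboricity $O(\sqrt m)$, and $\alpha$ forests have fewer than $n\alpha$ edges.

\begin{definition}[MPC Model and Listing]
There are $M$ machines, each holding $O(S)$ words of $O(\log n)$ bits. The edges
start out distributed arbitrarily, one per word. In each of $R$ rounds, every
machine performs an arbitrary computation on its memory, and then sends and
receives $O(S)$ words. The machines share a random string. The \defn{cost} is
$RMS$.

During its computation, a machine may write vertex sets to a write-only output
stream, free of charge. An algorithm \defn{lists} the $k$-cliques of $G$ if,
with probability at least $2/3$, the sets written are exactly the $k$-cliques of
$G$. Repetitions are allowed.
\end{definition}

Throughout, $k\ge3$ and $\delta>0$ are constants, and $\tO,\tOm,\tTh$ hide
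factors polylogarithmic in $n$. Algorithms may know $n$, $m$ and $\alpha$. For
$S\ge n^\delta$, polynomially many records can be sorted, counted, filtered and
duplicated in $O(1/\delta)$ rounds, in total space linear in the input and
output~\cite{GSZ11,BELMR20,LS24}.

We use two standard facts. First, $b$ edges span $O(b^{3/2})$ triangles. Second,
by the Chernoff bound, a sum of independent variables in $[0,z]$ with mean $\mu$
is $O(\mu+z\log n)$ with high probability, that is, with probability $1-n^{-c}$
for any desired constant $c$.

\section{Lower Bound on Rounds and Total Space}

Let $\Gamma$ be a graph on $[n]$, called the \defn{host}, and let $\cK$ be a
nonempty family of $k$-cliques of $\Gamma$. Let $L(b)$ be the largest number of
members of $\cK$ contained in a subgraph with at most $b$ edges. The following
lemma reduces our task to bounding $L$. It is a counting version of the argument
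of~\cite{IL17,PRS18}.

\begin{lemma}\label{lem:views}
If an algorithm lists the $k$-cliques of every spanning subgraph of $\Gamma$,
then $RM\cdot L(b)\ge|\cK|/2$ for some $b=\Theta(S\log n)$.
\end{lemma}

\begin{proof}
We will take $b\ge\binom k2$, so that $L(b)\ge1$. We may therefore assume
$RM\le|\cK|\le n^k$.

Obtain $G$ from $\Gamma$ by deleting each edge independently with probability
$\eta=1/(10k^2)$. A member of $\cK$ is destroyed with probability at most
$1/20$. By Markov's inequality, at least half of $\cK$ survives with probability
at least $9/10$. By averaging, fix the random string so that the algorithm is
correct with probability at least $2/3$ over $G$.

A \emph{view} consists of a machine, a round, and a possible content of that
machine's memory at the start of that round, including the messages just
received. There are $n^{O(S)}$ views. A view $\sigma$ determines the sets
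written by that machine in that round. Let $E_\sigma$ be the set of vertex pairs
contained in one of those sets. It does not depend on $G$, so if $|E_\sigma|>b$
then
\[
  \Pr[E_\sigma\subseteq E(G)]\le(1-\eta)^b .
\]
Take $b$ to be a large enough multiple of $S\log n$. By a union bound, with
probability at least $9/10$, every view with $E_\sigma\subseteq E(G)$ has
$|E_\sigma|\le b$.

Some $G$ satisfies all three events. The run on $G$ is correct, so each of the
$RM$ views occurring in it has $E_\sigma\subseteq E(G)$. Each therefore writes
at most $L(b)$ members of $\cK$, and together they write at least $|\cK|/2$.
\end{proof}

The proof never asks how a machine obtained its memory. The lemma thus holds
even if a helper who knows $G$ fills all the memories before every round.

Our host is built from a random hypergraph with no dense parts. Triangles need
only the case $j=2$.

\begin{lemma}\label{lem:random}
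Fix $j\ge2$ and let $N\ge d\ge1$. There is a $j$-uniform hypergraph $F$ with
$jN$ vertices, maximum degree at most $d$, and at least $Nd/4$ hyperedges, in
which every set $X$ of $x$ vertices contains
\[
  e_F(X)=O\bigl(x\log(2d)+dx^j/N^{j-1}\bigr)
\]
hyperedges. If $x\le N/d^2$, then $e_F(X)=O(x)$.
\end{lemma}

\begin{proof}
Take $j$ parts of size $N$. Let $F$ be the union of $d$ independent uniformly
random perfect matchings, each consisting of $N$ disjoint hyperedges with one
vertex in each part. The expected number of coinciding pairs of hyperedges is
$\binom d2N^{2-j}\le Nd/2$. So $F$ has at least $Nd/4$ distinct hyperedges with
probability at least $1/3$.

Fix $X$ and put $\mu=dx^j/N^{j-1}$. Index each hyperedge by its matching and its
vertex in the first part. At most $xd$ indices have that vertex in $X$. For any
$t$ of these indices, the probability that all their hyperedges lie in $X$ is at
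most $(x/N)^{(j-1)t}$. Hence, for integers $t\ge1$,
\[
  \Pr[e_F(X)\ge t]\le\binom{xd}{t}(x/N)^{(j-1)t}\le(e\mu/t)^t .
\]
There are at most $(ejN/x)^x$ sets of size $x$. Let $c$ be a large integer
depending only on $j$.

If $x\le N/d^2$, then $\mu\le dx^2/N\le x\sqrt{x/N}$. With $t=cx$, the
probability that some set of size $x$ has $e_F(X)\ge t$ is at most
\[
  \bigl((ejN/x)\,(e/c)^c\,(x/N)^{c/2}\bigr)^x\le10^{-x}.
\]
If $x>N/d^2$, take $t=\lceil cx\log_2(2d)+6\mu\rceil$. The same probability is
at most $(ejd^2)^x2^{-t}\le10^{-x}$. These bounds sum to at most $1/9<1/3$.
\end{proof}

\paragraph{The host.}
If $\alpha<2k^2$, all lower bounds claimed in this section are $O(m)$, and they
hold because the input must be stored. So assume $\alpha\ge2k^2$ and set
\[
  d=\lfloor\alpha/(2k)\rfloor,\qquad N=\lfloor m/(2k\alpha)\rfloor .
\]
Then $N\ge d\ge k$, $d=\Theta(\alpha)$ and $Nd=\Theta(m)$. For $2\le j<k$, take
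$F$ from Lemma~\ref{lem:random} and replace each hyperedge by a $j$-clique. Add
$d$ new vertices, called \defn{hubs}, adjacent to each other and to all vertices
of $F$. Call the result $\Gamma_j$.

Without the hubs the maximum degree, and hence the arboricity, is at most
$(j-1)d$. The edges at the hubs are covered by $d$ stars. So $\Gamma_j$ has
arboricity at most $jd\le\alpha$. It has at most $kN\le m/\alpha\le n$ vertices,
and therefore at most $m$ edges. After adding isolated vertices,
$\Gamma_j\in\cG(n,m,\alpha)$.

Let $h=k-j$, and let $\cK$ consist of the cliques formed by one hyperedge of $F$
and $h$ hubs. Then
\begin{equation}\label{eq:size}
  |\cK|=\Omega(Nd\cdot d^{h})=\Omega(md^{h}).
\end{equation}

\begin{theorem}\label{thm:triangles}
Let $\alpha^2\le m\le n\alpha$ and $S\le m$. Every algorithm that lists the
triangles of all graphs in $\cG(n,m,\alpha)$ has cost
\[
  \Omega\Bigl(m\cdot\min\bigl\{\alpha,\sqrt{m/S}\bigr\}\big/\log^2n\Bigr).
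\]
If $S\le cm/(\alpha^3\log n)$ for a small enough constant $c>0$, the cost is
$\Omega(m\alpha/\log n)$.
\end{theorem}

\begin{proof}
Use $\Gamma_2$ with $k=3$. Let $W$ be a set of at most $b$ edges. For a hub $z$,
let $X_z$ be the set of vertices of $F$ joined to $z$ in $W$, and let
$x_z=|X_z|$. Then $\sum_zx_z\le b$.

A member of $\cK$ that lies in $W$ and contains $z$ is determined by its edge in
$F$. This edge belongs to $W$ and lies inside $X_z$. The number of such members
is therefore at most
\[
  \min\{b,e_F(X_z)\}
  =O\bigl(x_z\log n+\min\{b,\,dx_z^2/N\}\bigr)
  =O\bigl(x_z\log n+x_z\sqrt{bd/N}\bigr).
\]
The last step bounds a minimum by the geometric mean. Summing over the hubs, and
using also the second part of Lemma~\ref{lem:random}, we get
\begin{equation}\label{eq:triangles}
  L(b)=O\bigl(b\log n+b\sqrt{bd/N}\bigr),
  \qquad\text{and}\qquad L(b)=O(b)\ \text{ if } b\le N/d^2 .
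\end{equation}
By Lemma~\ref{lem:views} and~\eqref{eq:size}, with $b=\Theta(S\log n)$,
\[
  RMS\ \ge\ \frac{S|\cK|}{2L(b)}
  =\Omega\left(\frac Sb\cdot m\cdot
   \min\left\{\frac d{\log n},\sqrt{\frac{Nd}{b}}\right\}\right).
\]
This gives the first claim. Under the additional assumption we have
$b\le N/d^2$, so $RMS=\Omega(Smd/b)=\Omega(m\alpha/\log n)$.
\end{proof}

\subsection{Weighted Triangle Counting}

The same host is hard for a problem whose output is one word. Give each edge $e$
a one-word weight $w_e$, and ask for $\sum w_ew_fw_g$ over all triangles
$\{e,f,g\}$. A \defn{semiring algorithm} may use the graph in any way, but
treats the weights as formal variables. It can copy, send, add and multiply
words holding weights, nonnegative integer constants, or earlier results. Its
answer must equal the required sum as a polynomial. The wedge algorithm
of~\cite{LS24} gives such an algorithm, by keeping one wedge per triangle and
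multiplying the three weights. The proof below follows the classical arguments
of~\cite{HK81,JS82}.

\begin{theorem}\label{thm:semiring}
Let $\alpha^2\le m\le n\alpha$ and $S\le m$. Every semiring algorithm for
weighted triangle counting on $\cG(n,m,\alpha)$ has cost
$\Omega(m\min\{\alpha/\log n,\sqrt{m/S}\})$. If $S\le cm/\alpha^3$ for a small
enough constant $c>0$, the cost is $\Omega(m\alpha)$.
\end{theorem}

\begin{proof}
Run the algorithm on $\Gamma_2$ and unfold the computation of the answer into a
formula. A \emph{derivation} starts at the root and keeps one child of each
addition and both children of each multiplication. Nothing cancels, so every
derivation with nonzero product yields a monomial of the answer. For each
triangle $\{e,f,g\}$, fix a derivation of $w_ew_fw_g$.

Suppose an intermediate value contributes exactly the variable $w_e$ to this
derivation. Any monomial of that value could be substituted for $w_e$, and two
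edges lie in at most one triangle. So the value is a constant multiple of $w_e$.
Label it $e$. Likewise, if a value contributes exactly $w_ew_f$, then each of
its monomials is a pair of edges forming a triangle with $g$. Label it $g$. In
both cases the label is determined by the value as a polynomial, so no value
gets two labels.

The derivation has one multiplication whose two children each contribute a
single variable, say $w_e$ and $w_f$. Charge the triangle to the machine and
round performing it. Following the derivation down, we find words labeled $e$
and $f$ that the machine held at the start of the round. Now follow it up. If
$w_g$ is multiplied in during the same local computation, the machine also
started with a word labeled $g$. Otherwise it keeps or sends a word contributing
$w_ew_f$, and that word is labeled $g$.

A machine starts with, keeps and sends $O(S)$ words in a round. So the triangles
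charged to it in that round use $O(S)$ edges, and $RM\cdot L(O(S))\ge|\cK|$.
Both claims now follow from~\eqref{eq:size} and~\eqref{eq:triangles}.
\end{proof}

\subsection{Larger Cliques}

Define
\[
  \beta=\max\{1,\alpha/\sqrt S\},\qquad
  \Phi_k=m\cdot\min\bigl\{\alpha\beta^{k-3},\,(m/S)^{k/2-1}\bigr\}.
\]
Theorem~\ref{thm:triangles} says that triangle listing costs $\tOm(\Phi_3)$.

\begin{theorem}\label{thm:cliques}
Let $k\ge4$, $\alpha^2\le m\le n\alpha$ and $S\le m$. Suppose that
\textup{(a)} $k=4$, or \textup{(b)} $k$ is even and $\alpha\le\sqrt S$, or
\textup{(c)} $m/S\ge\alpha\beta$. Then listing the $k$-cliques of all graphs in
$\cG(n,m,\alpha)$ has cost $\tOm(\Phi_k)$.
\end{theorem}

\begin{proof}
Use $\Gamma_j$ with $2\le j\le k/2$, so that $h=k-j\ge j$. Let $W$ have at most
$b$ edges, and put $y=\min\{d,\sqrt b\}$. Let $C$ range over the sets of $h$
hubs that are cliques in $W$. Let $X_C$ be the set of vertices of $F$ joined in
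$W$ to all of $C$. We claim that
\begin{equation}\label{eq:moments}
  \sum_C|X_C|^i=O(b^iy^{h-i})\qquad(1\le i\le h).
\end{equation}
The sum is at most the number of tuples $(z_1,\dots,z_h,v_1,\dots,v_i)$ with
$C=\{z_1,\dots,z_h\}$ and all $v_a\in X_C$. Choosing the edges
$z_1v_1,\dots,z_iv_i$ and then the other hubs gives the bound $b^id^{h-i}$.
Alternatively, pair up the other hubs and choose each pair as an edge of $W$. If
one hub is left over, choose it together with $z_1$ and $v_1$ as a triangle of
$W$. This gives $O(b^{(h+i)/2})$ and proves~\eqref{eq:moments}.

At most $\sum_Ce_F(X_C)$ members of $\cK$ lie in $W$. Lemma~\ref{lem:random} and
the cases $i=1$ and $i=j$ of~\eqref{eq:moments} give
\[
  L(b)=\tO\bigl(by^{h-1}+d\,b^jy^{h-j}/N^{j-1}\bigr).
\]
For $b=\Theta(S\log n)$ we have $d/y=\tTh(\beta)$ and $Nd/b=\tTh(m/S)$. By
Lemma~\ref{lem:views} and~\eqref{eq:size}, the cost is
\[
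  \tOm\Bigl(m\cdot\min\bigl\{\alpha\beta^{h-1},\,
       (m/S)^{j-1}\beta^{h-j}\bigr\}\Bigr).
\]
Take $j=2$ in cases (a) and (c), and $j=k/2$ in case (b).
\end{proof}

\subsection{A Matching $O(1)$ Round Algorithm}

The second term of $\Phi_k$ comes from the coloring
method~\cite{SV11,PS14,KBS16}. Appendix~\ref{app:color} proves it in the form we
need.

\begin{lemma}\label{lem:color}
Fix $r\ge2$ and let $S\ge n^\delta$. The $r$-cliques of a graph with at most $n$
vertices and $m'$ edges can be listed with high probability in $O(1/\delta)$
rounds and $\tO(m'(1+m'/S)^{r/2-1})$ total space. Polynomially many such graphs
can be handled in parallel, with their space bounds adding up.
\end{lemma}

For triangles, the first term of $\Phi_k$ is the bound of~\cite{LS24}. For larger
cliques we need a vertex order in which higher moments of the outdegree are
small. Algorithm~\ref{alg:cliques} finds one by running a few steps of the usual
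peeling procedure~\cite{BE10} at all thresholds at once.

\begin{algorithm}[ht]
\caption{$O(1)$-Round $k$-Clique Listing}\label{alg:cliques}
\begin{algorithmic}[1]
\For{$i=0,1,\dots,\lceil\log_2n\rceil$ in parallel, on separate copies of $G$}
  \State Repeat $k$ times: delete all vertices of current degree at most
  $\tau_i=2^{i+2}\alpha$.
\EndFor
\State Let the \emph{level} of $v$ be the least $i$ for which copy $i$ deletes $v$.
\State Order the vertices by level, then by deletion step in that copy, then by name.
\State For each $v$, form all pairs of later neighbors of $v$ and keep those that
are edges. Call this graph $G_v$.
\State List the $(k-1)$-cliques of every $G_v$ by Lemma~\ref{lem:color}, adding
$v$ to each.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\ge3$ and $n^\delta\le S\le m$. The $k$-cliques of any graph in
$\cG(n,m,\alpha)$ can be listed with high probability in $O(1/\delta)$ rounds
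and $\tO(\Phi_k)$ total space.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:color}, it suffices to show that Algorithm~\ref{alg:cliques}
uses $\tO(m\alpha\beta^{k-3})$ total space. It finds each clique at the clique's
first vertex, and it takes $O(1/\delta)$ rounds. Computing the order takes
$O(m\log n)$ space.

In copy $i$, at most $2m/\tau_i=(m/\alpha)2^{-(i+1)}$ vertices survive the first
step. Every subgraph has average degree at most $2\alpha$, so each further step
keeps at most a $2^{-(i+1)}$ fraction of the vertices. A vertex of level $i\ge1$
survives in copy $i-1$, so there are at most $(m/\alpha)2^{-ik}$ of them.

Let $\out(v)$ be the number of later neighbors of $v$. If $v$ has level $i$, all
these neighbors were present in copy $i$ at the start of the step that deleted
$v$. Thus $\out(v)\le\tau_i$. Since $\sum_v\out(v)\le m$, for $2\le a\le k-1$ we
get
\[
  \sum_v\out(v)^a\le m\tau_0^{a-1}+\sum_{i\ge1}\frac m\alpha2^{-ik}\tau_i^a
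  =O(m\alpha^{a-1}).
\]
Building $G_v$ examines at most $\out(v)^2$ pairs. The last two lines therefore
use space
\[
  \tO\Bigl(\sum_v\out(v)^2+S^{-(k-3)/2}\sum_v\out(v)^{k-1}\Bigr)
  =\tO(m\alpha\beta^{k-3}).\qedhere
\]
\end{proof}

\section{Lower Bound for Bounded Degree Graphs}

If all degrees are at most $\Delta$ and $\Delta$ is much smaller than $S$, one
machine can hold a ball of large radius. We show that listing still has an
overhead polynomial in $\Delta$.

\paragraph{The host.}
Let $q\ge5$ be prime and let $s\ge6$. We use $3\times3$ matrices over
$\F_q[t]/(t^s)$, with row and column indices taken modulo $3$. Write $E_{ij}$
for a matrix unit, and set
\[
  u_i(a)=I+atE_{i,i+1},\qquad U_i=\{u_i(a):a\in\F_q\},\qquad
  \Lambda=\langle U_1,U_2,U_3\rangle .
\]
Multiplying on the right by $u_i(a)$ adds $at$ times column $i$ to column $i+1$.
Let $H_i$ be generated by the two groups $U_j$ with $j\ne i$. Then
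\[
  H_3=\{I+atE_{12}+xtE_{23}+yt^2E_{13}:a,x,y\in\F_q\},
\]
and $H_1,H_2$ are obtained by shifting indices. So $|H_i|=q^3$,
$H_i\cap H_j=U_l$ whenever $\{i,j,l\}=\{1,2,3\}$, and
$H_1\cap H_2\cap H_3=\{I\}$.

The vertices of $\Gamma$ are the cosets $gH_i$. Each $g\in\Lambda$ gives a
distinct triangle $\{gH_1,gH_2,gH_3\}$. Let $\cK$ be this family, identified
with $\Lambda$, and let $\Gamma$ be the union of these triangles. The edges
correspond to the cosets $gU_i$, and the members of $\cK$ on an edge are the $q$
elements of that coset. Thus $\Gamma$ is regular, with
\[
  \Delta=2q^2,\qquad n=3|\Lambda|/q^3,\qquad m=nq^2,\qquad |\cK|=mq/3 .
\]
It is connected because the $U_i$ generate $\Lambda$. Entry $(i,j)$ of an
element of $\Lambda$ contains only powers $t^e$ with $e\equiv j-i\pmod3$, so
$|\Lambda|\le q^{3s}$.

\begin{lemma}\label{lem:growth}
Let $D\ge1$ be an integer and let $\emptyset\ne T\subseteq\Lambda$. If
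$|T\cap gU_i|\ge D+1$ for all $g\in T$ and all $i$, then $|T|\ge D^{s-1}$.
Consequently, $L(b)\le b\,(1+(2b)^{1/(s-2)})$.
\end{lemma}

\begin{proof}
After a left translation we may assume $I\in T$. There are at least $D^{s-1}$
sequences $a_1,\dots,a_{s-1}$ of nonzero scalars for which every product
$g_r=u_1(a_1)u_2(a_2)\cdots u_r(a_r)$ lies in $T$. We show that $g_{s-1}$
determines the sequence.

Compute these products over $\F_q[t]$. By induction on $r$, all columns of $g_r$
have degree at most $r$, and column $r+1$ has degree exactly $r$. Indeed, step
$r$ adds $a_rt$ times column $r$, which has degree $r-1$, to a column of degree
at most $r-1$. In particular, reducing modulo $t^s$ loses nothing. Moreover, in
$g_r$ the coefficient of $t^r$ in column $r+1$ is $a_r$ times the nonzero
coefficient of $t^{r-1}$ in column $r$. So $g_r$ determines $a_r$, and hence
$g_{r-1}$. This proves the first claim.

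Now let $T_0$ be the set of members of $\cK$ within some $b$ edges, and let
$D=\lceil|T_0|/b\rceil-1$. We may assume $D\ge1$. As long as some edge lies in
between $1$ and $D$ remaining triangles, remove those triangles. This removes at
most $Db<|T_0|$ triangles, and the rest satisfy the hypothesis of the first
claim. So $D^{s-1}\le|T_0|\le(D+1)b\le2Db$. Hence $D\le(2b)^{1/(s-2)}$, and the
bound follows from $|T_0|\le(D+1)b$.
\end{proof}

Taking $T=\Lambda$ gives $|\Lambda|\ge(q-1)^{s-1}$, so $n=q^{\Theta(s)}$.

For larger edge sets we use eigenvalues. The \emph{link} of a vertex $v$ is the
graph of pairs that form a member of $\cK$ with $v$. We need the following case
of Oppenheim's descent theorem~\cite{Opp18}. Suppose a connected graph is the
union of a family of triangles, with every edge in equally many of them. If the
random walk on every link has second largest eigenvalue at most $\lambda$, where
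$0\le\lambda<1$, then the random walk on the graph has second largest eigenvalue
at most $\lambda/(1-\lambda)$.

\begin{lemma}\label{lem:spectral}
For every $b$, we have $L(b)\le b\,(5\sqrt q+2q\sqrt{b/m})$.
\end{lemma}

\begin{proof}
By symmetry, all links are isomorphic to that of $H_3$. For the element
$(a,x,y)$ of $H_3$, its $U_1$-coset is identified by $(x,y)$ and its $U_2$-coset
by $(a,y-ax)$. So the link is the $q$-regular incidence graph of the points and
nonvertical lines of $\F_q^2$. Two distinct lines share one point if their
slopes differ, and none otherwise. The Gram matrix of the lines is therefore
$qI+J_{q^2}-I_q\otimes J_q$, where $J$ denotes an all-ones matrix. Its
eigenvalues are $q^2$ (once), $q$ and $0$.

Hence the incidence matrix has second singular value $\sqrt q$. This has two
consequences. First, by the expander mixing lemma, any $o$ vertices of a link
span at most $o^2/q+o\sqrt q$ of its edges. Second, by the descent theorem, the
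walk on $\Gamma$ has second eigenvalue at most $1/(\sqrt q-1)\le2/\sqrt q$. So
every vertex set $X$ induces average degree at most $\Delta|X|/n+4q^{3/2}$ in
$\Gamma$.

Let $W$ be a nonempty set of at most $b$ edges, and let $D$ be the largest
minimum degree of a subgraph of $W$. That subgraph has at most $2b/D$ vertices,
so $D\le2b\Delta/(Dn)+4q^{3/2}$. It follows that
\[
  D\le\sqrt{2b\Delta/n}+4q^{3/2}=2q^2\sqrt{b/m}+4q^{3/2}.
\]
By repeatedly removing a vertex of minimum degree, order the vertices so that
each $v$ has $o_v\le D$ later neighbors in $W$. Count each member of $\cK$ in
$W$ in the link of its first vertex. Their number is at most
$\sum_v(o_v^2/q+o_v\sqrt q)\le b\,(D/q+\sqrt q)$.
\end{proof}

\begin{theorem}\label{thm:degree}
For every prime $q\ge5$ and integer $s\ge6$, there is a $\Delta$-regular graph
with $\Delta=2q^2$, $n=q^{\Theta(s)}$ vertices and $m=nq^2$ edges, such that
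every algorithm listing the triangles of all its spanning subgraphs has cost
\begin{enumerate}
\item $\tOm\bigl(m\min\{\Delta^{1/4},\sqrt{m/S}\}\bigr)$ for every $S\le m$; and
\item $\tOm\bigl(m\Delta^{1/2-2\delta}\bigr)$ if $S\le n^\delta$.
\end{enumerate}
In particular, the cost is $\tOm(m\Delta^{1/4})$ when $S=\tO(n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:views}, the cost is at least $Smq/(6L(b))$ with
$b=\Theta(S\log n)$. Lemma~\ref{lem:spectral} gives the first bound. For the
second, $s\ge6$ implies $n\le3q^{3s-3}\le q^{4(s-2)}$. So
$(2b)^{1/(s-2)}=\tO(q^{4\delta})$, and Lemma~\ref{lem:growth} gives cost
$\tOm(mq^{1-4\delta})$.
\end{proof}

\subsection{The Exponent $1/2$}

The host above has $\Theta(\sqrt\Delta)$ triangles on each edge. Edges with more
triangles than this are cheap to handle. The reason is related to the clustering
of triangle-dense graphs by Gupta, Roughgarden and Seshadhri~\cite{GRS14}.

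\begin{lemma}\label{lem:limit}
Let $G$ have maximum degree $\Delta$, and let
$\max\{\Delta^2,n^\delta\}\le S\le m$. With high probability, all but at most
$m\sqrt\Delta$ triangles of $G$ can be reported in $O(1/\delta)$ rounds and
$O(m\sqrt\Delta\log n)$ total space.
\end{lemma}

\begin{proof}
Sample each vertex independently with probability
$p=\min\{1,c\log n/\sqrt\Delta\}$, for a large constant $c$. For each sampled
vertex, gather the adjacency lists of all its neighbors on one machine, and
report the triangles found there. One vertex gathers at most
$\min\{\Delta^2,2m\}$ entries. The expected total is
$p\sum_v\deg(v)^2\le2pm\Delta$, so the Chernoff bound gives the space bound.

With high probability, the endpoints of every edge in at least $\sqrt\Delta$
triangles have a sampled common neighbor. Its machine holds the lists of both
endpoints and reports every triangle on that edge. The other edges lie in at
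most $m\sqrt\Delta$ triangles altogether.
\end{proof}

A helper who knows $G$ could write the remaining triangles directly into memory.
Lemma~\ref{lem:views} permits such a helper, so in this range it cannot prove a
bound above $\tO(m\sqrt\Delta)$ for any host. The second bound of
Theorem~\ref{thm:degree} approaches this limit as $\delta\to0$.

\section{Open Questions}

Our bounds do not apply to counting algorithms that use cancellation, such as
those based on fast matrix multiplication~\cite{CKKLPS19}. They show that any
polynomial improvement over $m\min\{\alpha,\sqrt{m/S}\}$ must come from outside
both the listing and the semiring frameworks.

Two gaps remain for listing. For maximum degree $\Delta$, $m=\Theta(n\Delta)$
and $S=\tTh(n)$, our bounds on the cost are $\tOm(m\Delta^{1/4})$ and
$\tO(m\Delta^{1/2})$. The upper bound would be tight if some $\Delta$-regular
graph had $\Omega(m\sqrt\Delta)$ triangles while every $n$ of its edges spanned
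only $\tO(n)$. For $k\ge5$, we do not know whether $\Phi_k$ is optimal outside
the cases of Theorem~\ref{thm:cliques}.

\appendix
\section{Proof of Lemma~\ref{lem:color}}\label{app:color}

\begin{proof}
We use induction on $r$. The case $r=2$ is immediate. So is the case $m'\le S$,
since small graphs can be packed onto machines by sorting. Otherwise let
$g=\lceil\sqrt{m'/S}\,\log^2n\rceil$ and $z=m'/g^2=\Theta(S/\log^4n)$. For large
$n$ we have $z\ge1$.

Fewer than $2g$ vertices have degree above $m'/g$. For each of them, copy the
graph, keep the edges inside its neighborhood, and list the $(r-1)$-cliques
there. By induction this takes total space
$2g\cdot\tO(m'(m'/S)^{(r-3)/2})$, which is within the claimed bound. Then delete
these vertices.

Choose independent uniformly random colorings $\chi_1,\dots,\chi_r$ of the
remaining vertices with $g$ colors. Create a task for each
$(c_1,\dots,c_r)\in[g]^r$. It receives every edge $uv$ with $\chi_i(u)=c_i$ and
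$\chi_j(v)=c_j$ for some $i\ne j$. A clique $\{v_1,\dots,v_r\}$ appears in the
task $(\chi_1(v_1),\dots,\chi_r(v_r))$. Each edge goes to $O(g^{r-2})$ tasks, so
the total space is $O(m'g^{r-2})$, as required.

It remains to check that each task fits on a machine. Fix $i\ne j$ and colors
$c_i,c_j$, and let $X=\chi_i^{-1}(c_i)$. All degrees are at most $m'/g$. By the
Chernoff bound, with high probability $X$ has total degree $O((m'/g)\log n)$ and
every vertex has $O(z\log n)$ neighbors in $X$. Condition on such a $\chi_i$.
The number of ordered pairs $(u,v)$ with $uv$ an edge, $u\in X$ and
$\chi_j(v)=c_j$ is a sum of independent terms, one for each $v$. Each term is
$O(z\log n)$, and so is the mean of the sum. With high probability the sum is
$O(z\log^2n)=O(S)$. A union bound over the polynomially many choices, and over
all graphs handled in parallel, completes the proof. The recursion has constant
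depth, and each level uses a constant number of primitives.
\end{proof}

\end{document}
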